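\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Soft Margins Are a Computational Barrier\\ for the Agnostic Learning of Halfspaces}
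\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Cao and Gu showed that gradient descent on a convex loss learns halfspaces to error $\tilde O(\opt^{1/2})$, with sample size linear in the dimension $d$, when the inputs are sub-exponential and their one-dimensional projections have bounded density. We prove that any statistical query algorithm, proper or not, that improves on gradient descent by more than a constant factor needs $\exp(d^{\Omega(1)})$ queries or tolerance $d^{-3/2+o(1)}$. Low-degree tests need $d^{2-o(1)}$ samples on the same instances. These bounds hold for every soft margin function. Earlier lower bounds of order $\opt^{1/2}$ applied only to the logistic loss. We also determine how much stronger anti-concentration helps. If projections of dimension up to $k\ge 2$ have bounded density, the best error attainable short of the same barrier is $\tilde\Theta(\opt^{(k+2)/(k+4)})$, and we attain it in polynomial time with sample size nearly linear in $d$. In all cases the upper and lower bounds on the error match up to constants, logarithmic factors included.
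\end{abstract}

\section{Introduction}
We study whether an efficient algorithm can learn noisy halfspaces more accurately than gradient descent does under the same assumptions. For a distribution $\D$ over $(x,y)\in\R^d\times\{\pm1\}$ and a classifier $h$, write
\[
\err_\D(h):=\P_{(x,y)\sim\D}(h(x)\ne y),\qquad \opt:=\min_{\norm w=1}\err_\D(w),
\]
where a vector $w$ stands for the halfspace $x\mapsto\sgn(w^\top x)$. An optimal unit vector $\bar v$ has \emph{soft margin function} $\phi$ if $\P(|\bar v^\top x|\le\gamma)\le\phi(\gamma)$ for all $\gamma\in[0,1]$. For sub-exponential inputs, the analysis of \citet{frei} shows that online stochastic gradient descent (SGD) on the hinge loss reaches error of order
\begin{equation}\label{eq:fcg}
\inf_{0<\gamma\le 1}\Big\{\phi(\gamma)+\gamma^{-1}\opt\log(1/\opt)\Big\}.
\end{equation}
For isotropic inputs it uses $d\cdot\mathrm{poly}(1/\opt)$ samples. If one-dimensional projections have bounded density, then $\phi(\gamma)=O(\gamma)$ and \eqref{eq:fcg} is $\tilde O(\opt^{1/2})$.

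There is good reason to suspect that the square root is a defect of the algorithm. Minimizing the empirical zero-one loss gives error $O(\opt)$ from as few samples, though not efficiently. If two-dimensional projections have densities that are bounded both above and, near the origin, below, then logistic regression can still incur error $\Omega(\opt^{1/2})$. Yet in that setting a second convex phase \citep{ji} or a non-convex loss \citep{dktz} brings the error down to $\tilde O(\opt)$.

We show that under the assumptions of \citet{frei} there is no such remedy within the statistical query (SQ) model, unless the queries are far more accurate than a sample of linear size allows. Our results concern isotropic sub-exponential inputs. In the following summary, ``hard'' means that an SQ algorithm needs $\exp(d^{\Omega(1)})$ queries or tolerance $d^{-3/2+o(1)}$, for fixed $\opt$ and growing $d$, even if it may output an arbitrary classifier.
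\begin{enumerate}
\item \textbf{Soft margins.} For every soft margin function $\phi$, it is hard to improve on \eqref{eq:fcg} by more than an absolute constant (Corollary~\ref{cor:phi}).
\item \textbf{One-dimensional anti-concentration.} It is hard to reach error $c\sqrt{\opt\log(1/\opt)}$, even when \emph{all} one-dimensional projections have bounded density (Corollary~\ref{cor:k}).
\item \textbf{Anti-concentration in $k\ge2$ dimensions.} If all projections of dimension at most $k$ have bounded density, then gradient descent with spectral restarts reaches error of order
\[
\opt^{\frac{k+2}{k+4}}\,\log^{\frac{2k}{k+4}}(1/\opt)
\]
in polynomial time (Theorem~\ref{thm:alg}). It is hard to improve on this by more than a constant (Corollary~\ref{cor:k}).
\end{enumerate}
The optimal exponents for $k=1,2,3,4,\dots$ are therefore $\frac12,\frac23,\frac57,\frac34,\dots$. Up to factors $\mathrm{poly}(1/\opt)$, the algorithms use $\tilde O(d)$ samples. They also run in the SQ model with tolerance $\tilde\Omega(1/d)$, so the upper and lower bounds match within one model. Table~\ref{table} sets these results beside earlier ones.

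\begin{table}[t]
\centering\small
\caption{Classification error for isotropic sub-exponential inputs. The lower bounds in the last column hold for all SQ algorithms that satisfy \eqref{eq:budget}.}\label{table}
\begin{tabular}{p{3.8cm}p{3.2cm}p{3.8cm}p{3.8cm}}
\addlinespace\toprule
Assumption & \citet{frei} & Earlier lower bound & This paper\\
\midrule
$\phi(\gamma)=O(\gamma^p)$ & $\tilde O(\opt^{p/(1+p)})$ & for $p=1$, as below & $\tilde\Theta(\opt^{p/(1+p)})$\\
\addlinespace
Anti-concentration,\newline $k=1$ & $\tilde O(\opt^{1/2})$ & $\Omega(\opt^{1/2})$, logistic loss \citep{ji} & $\Theta(\sqrt{\opt\log(1/\opt)})$\\
\addlinespace
Anti-concentration,\newline $k\ge2$ & $\tilde O(\opt^{1/2})$ & for $k=2$, as above & $\tilde\Theta(\opt^{(k+2)/(k+4)})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:defs} defines the classes of distributions and their rates. Section~\ref{sec:construction} builds the hard distributions. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the matching upper bounds. Section~\ref{sec:conclusion} describes what remains open.

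\section{Related Work}\label{sec:related}
Efficient agnostic learners for halfspaces rely on assumptions about the inputs. Polynomial regression reaches $\opt+\eps$ under various marginals, in time whose exponent depends on $\eps$ \citep{kkms,kkm}. Localization reaches $O(\opt)$ in polynomial time under isotropic log-concave marginals \citep{abl}. \citet{dktz} and \citet{ji} replace log-concavity by two-sided bounds on two-dimensional densities. \citet{frei} need no lower bound on the density, and our results quantify the cost of that generality.

One line of lower bounds concerns particular methods. \citet{bendavid} and \citet{dls14} treat convex surrogates and kernel methods under a hard margin. \citet{dktz} show that convex surrogates do not reach $O(\opt)$ even for Gaussian inputs. The closest result to ours is the $\Omega(\opt^{1/2})$ bound of \citet{ji} for the minimizer of the logistic risk. Their example, like ours, combines a band of width about $\opt^{1/2}$ with a few distant mislabeled points. It is easy for other algorithms, including their own two-phase method.

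A second line concerns general algorithms. For Gaussian inputs, SQ lower bounds rule out error $\opt+\eps$ \citep{dkpz}, while $O(\opt)$ remains attainable. For margin $\gamma$, \citet{daniely} rules out approximation ratios $2^{\log^{1-\nu}(1/\gamma)}$ for all efficient SQ algorithms. This is far below the ratio $1/\gamma$ of the hinge loss. We obtain the exact rate, at the price of a fixed polynomial bound on the tolerance. Polynomial gaps between statistical and computational sample sizes are known for halfspaces over sparse vectors \citep{dls13} and under random classification noise \citep{ddkwz}.

Our lower bound hides a direction by matching Gaussian moments, following \citet{dks}, and uses the correlation argument of \citet{fgrvx}. That three matching moments lead to a threshold of $d^2$ samples is familiar from the planted vector problem \citep{maowein}. To pass from tolerance $d^{-1}$ to $d^{-3/2}$ we use Fourier analysis in the hidden direction, as \citet{dudejahsu} did for tensor PCA. What is new is a distribution that matches these moments while meeting the soft margin, tail and density constraints with no loss in the error.

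Our algorithm minimizes the perceptron loss away from the origin, as in the second phase of \citet{ji}. Searching along eigenvectors of the second-moment matrix of the mistakes goes back to \citet{dkm}. We take the use of the \emph{bottom} eigenvectors, and the recursion over shrinking balls, from \citet{dim}. They obtain $\tilde O(\opt)$ on the hypercube, where projections of logarithmic dimension are very rarely short. Our contribution here is the volume estimate in Lemma~\ref{lem:progress}, which needs only a density bound and yields the optimal exponent.

\subsection{Notation}
Throughout, $\delta$ is an upper bound on $\opt$ that is given to the learner, and $L:=\log(1/\delta)$. We assume that $\delta$ is smaller than a suitable constant. That constant, and the constants $C$ and those in $O(\cdot)$, may depend on the parameters $C_m,U,k$ defined below. They never depend on $d$, $\delta$ or $\phi$. We write $\norm\cdot$ for the Euclidean or operator norm and $\norm\cdot_p$ for the $L^p$ norm of a random variable. A random vector is isotropic if it has mean zero and identity covariance.

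\section{Soft Margins, Anti-Concentration and Statistical Queries}\label{sec:defs}
We begin with the two families of distributions that we study.

\begin{definition}
A random vector $x$ is \emph{$C_m$-sub-exponential} if $\norm{\bar w^\top x}_p\le C_mp$ for all unit $\bar w$ and all $p\ge1$. Among the distributions $\D$ with $\opt\le\delta$ whose inputs are isotropic and $C_m$-sub-exponential,
\begin{itemize}
\item $\mathcal S_\phi(\delta)$ consists of those for which some optimal unit vector has soft margin function $\phi$;
\item $\mathcal A_k(\delta)$ consists of those for which the projection of $x$ onto every subspace of dimension $1,\dots,k$ has density at most $U$.
\end{itemize}
The \emph{rates} of these classes are
\[
\Psi_\phi(\delta):=\min\Big\{1,\inf_{0<\gamma\le1}\big(\phi(\gamma)+\delta L/\gamma\big)\Big\},\qquad
R_k(\delta):=\begin{cases}(\delta L)^{1/2},&k=1,\\ \delta^{\frac{k+2}{k+4}}L^{\frac{2k}{k+4}},&k\ge2.\end{cases}
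\]
\end{definition}

We take $\phi$ to be nonnegative and nondecreasing, with $\phi(1/200)\ge1$. Some normalization of this kind is needed, since an isotropic distribution cannot have an arbitrarily large margin.

\begin{example}\label{ex:rates}
For $\phi(\gamma)=(200\gamma)^p$ we have $\Psi_\phi(\delta)=\Theta((\delta L)^{p/(1+p)})$. For a hard margin $\bar\gamma\le1/200$, that is, $\phi(\gamma)=\ind(\gamma\ge\bar\gamma)$, we have $\Psi_\phi(\delta)=\min\{1,\delta L/\bar\gamma\}$. Finally, $\mathcal A_1(\delta)\subseteq\mathcal S_\phi(\delta)$ for $\phi(\gamma)=\max\{2U,200\}\gamma$, and for this $\phi$ we have $\Psi_\phi(\delta)=O(R_1(\delta))$.
\end{example}

The factors of $L$ in the rates come from the following estimate.

\begin{lemma}\label{lem:tail}
Let $x$ be $C_m$-sub-exponential and let $\bar w$ be a unit vector. Then $\P(|\bar w^\top x|>eC_mL)\le\delta$. If $\P(\mathcal E)\le K\delta$ with $K\ge1$, then $\E[|\bar w^\top x|^j\ind_{\mathcal E}]\le CK\delta L^j$ for $j=1,2$.
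\end{lemma}
\begin{proof}
The first claim is Markov's inequality for the $L$-th moment. For the second, H\"older's inequality gives the bound $\norm{\bar w^\top x}_{jL}^j(K\delta)^{1-1/L}\le(jC_mL)^j\,eK\delta$.
\end{proof}

\begin{definition}[\citealp{kearns}]
An \emph{SQ algorithm with $q$ queries of tolerance $\tau$} adaptively chooses $q$ functions $f:\R^d\times\{\pm1\}\to[0,1]$. For each one, an oracle returns some number within $\tau$ of $\E_\D f$. The algorithm then outputs a classifier $h:\R^d\to\{\pm1\}$. It may be randomized, and its running time is unrestricted.
\end{definition}

\section{A Thin Band Can Hide the Best Halfspace}\label{sec:construction}
Our distributions have two parts. On the \emph{bulk}, the first coordinate determines the label. On a thin \emph{band}, the first coordinate is useless and the label is carried by a hidden direction $u$, with margin of order $a$. A fraction of order $a/L$ of the band lies at distance of order $L$ along $u$. These outliers cancel the first and third moments of the band along $u$. They also raise its variance along $u$ to order $aL$, so we give the remaining directions the same variance.

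Fix $a$ with
\begin{equation}\label{eq:a}
\delta L\le a\le1/100,
\end{equation}
and put $r:=10a/L\le1/10$ and $Q:=1+(3r-r^3)/2\le1.15$. Let $\zeta$ take the values
\[
10a,\quad -L,\quad 2L\qquad\text{with probabilities}\qquad \frac1Q,\quad \alpha:=\frac{4r-r^3}{3Q},\quad \frac{r-r^3}{6Q}.
\]
Direct computation gives $\E\zeta=\E\zeta^3=0$ and $\E\zeta^2=10aL(2+r-r^2)/Q$. It also gives $11a/L\le\alpha\le14a/L$. Let $\xi_1$ be the sum of $\zeta$ and an independent uniform variable on $[-a,a]$. Set $\sigma_1^2:=\E\xi_1^2$ and $\theta:=\delta/\alpha$. Then
\begin{equation}\label{eq:params}
17aL\le\sigma_1^2\le21aL,\qquad \frac{\delta L}{14a}\le\theta\le\frac{\delta L}{11a}\le\frac1{10},\qquad \theta\sigma_1^2\le2\delta L^2\le\frac1{10}.
\end{equation}
Define $\sigma_0,s_0>0$ by
\begin{equation}\label{eq:iso}
(1-\theta)\sigma_0^2+\theta\sigma_1^2=1,\qquad (1-\theta)\tfrac73s_0^2+\tfrac13\theta a^2=1.
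\end{equation}
By \eqref{eq:params}, $\sigma_0^2\in[9/10,10/9]$ and $s_0\in[0.65,0.7]$. Let $\xi_0$ be uniform on $[-\sqrt3\sigma_0,\sqrt3\sigma_0]$. For $b=0,1$, the first three moments of $\xi_b/\sigma_b$ are those of $N(0,1)$.

\begin{definition}
Let $m:=d-1$ and let $u\in\R^m$ be a unit vector. To sample from $\D_u$, set $b=1$ (the band) with probability $\theta$, and $b=0$ (the bulk) otherwise. Given $b$, draw independently a uniform label $y$, a copy of $\xi_b$, a vector $G\sim N(0,I_m-uu^\top)$, and
\[
S\sim\begin{cases}\mathrm{Unif}[s_0,2s_0],&b=0,\\ \mathrm{Unif}[-a,a],&b=1.\end{cases}
\]
Put $Z:=\xi_bu+\sigma_bG$ and $x:=y\cdot(S,Z)$. The \emph{null distribution} $\D_0$ is defined in the same way, except that $Z\sim N(0,\sigma_b^2I_m)$.
\end{definition}

Under $\D_0$ the vector $(S,Z)$ is symmetric on the band, so there $x$ is independent of $y$. Hence
\begin{equation}\label{eq:null}
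\err_{\D_0}(h)\ge\theta/2\quad\text{for every classifier }h.
\end{equation}
In contrast, $\D_u$ has a good halfspace and satisfies the assumptions of Section~\ref{sec:defs}.

\begin{lemma}\label{lem:props}
Let $\bar v:=(4,u)/\sqrt{17}$. The following hold under $\D_u$.
\begin{enumerate}[(a)]
\item $x$ is isotropic and $C_0$-sub-exponential, for an absolute constant $C_0$.
\item $|\bar v^\top x|>1/6$ on the bulk and $|\bar v^\top x|>a$ on the band.
\item $\opt=\err_{\D_u}(\bar v)=\delta$.
\item For $1\le j\le d-2$, every $j$-dimensional projection of $x$ has density at most $(j+2)(2+\theta/\nu_j)$, where $\nu_1:=a$ and $\nu_j:=a^2(aL)^{(j-2)/2}$ for $j\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The mean of $x$ vanishes because $y$ is independent of $(S,Z)$. Given $b$, the vector $Z$ is independent of $S$ and has mean zero and covariance $\sigma_b^2I_m$. Isotropy now follows from \eqref{eq:iso}.

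Fix a unit vector $\bar w$. For some $g\sim N(0,1)$ independent of $b$, the quantity $|\bar w^\top x|$ is at most $3+2|g|$ on the bulk and at most $1+2L\ind(|\zeta|\ge L)+\sigma_1|g|$ on the band. Since $\P(b=1,|\zeta|\ge L)\le2\delta$, for $p\ge2$ we get
\[
\norm{\bar w^\top x}_p\le C\big(\sqrt p+\delta^{1/p}L+\theta^{1/p}\sigma_1\sqrt p\big)
\]
with $C$ absolute. Here $\delta^{1/p}L=Le^{-L/p}\le p$. If $\sigma_1\le1$, the last term is at most $\sqrt p$. Otherwise \eqref{eq:params} gives $\theta\le2L^2e^{-L}\le5e^{-L/2}$ and $\sigma_1^2\le L$. Then $\theta^{1/p}\sigma_1\le(5Le^{-L/p})^{1/2}\le\sqrt{5p}$, and the last term is $O(p)$.

(b) We have $\sqrt{17}\,y\bar v^\top x=4S+\xi_b$. On the bulk this is at least $2.6-\sqrt{10/3}>\sqrt{17}/6$. On the band it is within $5a$ of $\zeta$, so it has the sign of $\zeta$ and absolute value at least $5a$.

(c) By the proof of (b), $\bar v$ errs exactly when $b=1$ and $\zeta=-L$. This has probability $\theta\alpha=\delta$. Now take any unit vector $\bar w$, and let $t$ be its component along $(0,u)$. On the band, $y\bar w^\top x=t\zeta+Y$, where $Y$ is symmetric, has a density, and is independent of $\zeta$. If $t\le0$, the conditional error on the band is at least $1/(2Q)\ge\alpha$. If $t>0$, it is at least
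\[
Q^{-1}\P(Y<-10at)+\alpha\P(Y<Lt)\ge\alpha\P(Y>Lt)+\alpha\P(Y<Lt)=\alpha.
\]

(d) A $j$-dimensional subspace lies in the span of $(1,0)$, $(0,u)$ and $j$ further orthonormal vectors. Given $b$ and $y$, the $j+2$ coordinates of $x$ in this basis are independent. The projection is their image under a $j\times(j+2)$ matrix with orthonormal rows. By the Cauchy--Binet formula, some $j\times j$ minor of this matrix has absolute value at least $\binom{j+2}{2}^{-1/2}\ge1/(j+2)$. Condition on the two coordinates outside that minor. The density of the projection is then at most $j+2$ times the product of the density bounds of the other $j$ coordinates.

On the bulk, the first coordinate has density at most $2$ and the others at most $1$, so the product is at most $2$. On the band, two coordinates have density at most $1/a$ and the others at most $(aL)^{-1/2}\le1/a$, so the product is at most $1/\nu_j$.
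\end{proof}

\begin{remark}[Surrogate losses with unlimited data]
Under $\D_u$ we have $\E[Z\mid S]=0$. By Jensen's inequality, projecting $w$ onto the first axis cannot increase $\E\ell(yw^\top x)$ for any convex loss $\ell$. Moreover, for any Lipschitz differentiable $\ell$, convex or not, the population gradient at a point of that axis lies along the axis. Population gradient descent from the origin therefore stays on the axis, where the error is at least $\theta/2$. The next section extends this failure to algorithms that need not use a loss at all.
\end{remark}

\section{Statistical Queries Cannot Improve on Gradient Descent}\label{sec:lower}
We first expand the likelihood ratio $\Lambda_u:=\mathrm d\D_u/\mathrm d\D_0$. Inner products and norms of functions of $(x,y)$ are taken in $L^2(\D_0)$. Note that $b$, $S$ and $Z$ are functions of $(x,y)$. Let $H_j$ be the orthonormal Hermite polynomials for $N(0,1)$, and put
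\[
\Lambda_{u,j}:=A_{b,j}H_j(u^\top Z/\sigma_b),\qquad A_{b,j}:=\E H_j(\xi_b/\sigma_b),\qquad c_j:=(1-\theta)A_{0,j}^2+\theta A_{1,j}^2.
\]
Let $\kappa:=L/a$. By \eqref{eq:a}, $100\le\kappa\le1/\delta$.

\begin{lemma}\label{lem:hermite}
We have $\Lambda_u=\sum_{j\ge0}\Lambda_{u,j}$ and $\ip{\Lambda_{u,j}}{\Lambda_{u',j'}}=c_j(u^\top u')^j\ind(j=j')$. Moreover,
\[
c_0=1,\qquad c_1=c_2=c_3=0,\qquad \sum_{j\ge1}c_j\kappa^{-j}\le1,\qquad \sum_{j\ge0}c_j\le e^\kappa.
\]
\end{lemma}
\begin{proof}
Given $b$, the function $\Lambda_u$ is the density of $\xi_b/\sigma_b$ relative to $N(0,1)$, evaluated at $u^\top Z/\sigma_b$. By \eqref{eq:params}, $(\xi_b/\sigma_b)^2\le\kappa/4$, and $\xi_b/\sigma_b$ has Lebesgue density at most $\sqrt{21\kappa}/2$. Thus $\Lambda_u\le6\sqrt\kappa e^{\kappa/8}\le e^\kappa$, and its Hermite expansion converges in $L^2$. The formula for the inner products is the standard one for Hermite polynomials of correlated Gaussians. It gives $\sum_jc_j=\norm{\Lambda_u}_2^2\le\sup\Lambda_u\le e^\kappa$.

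The matching moments give $c_1=c_2=c_3=0$. Finally, Mehler's formula states that
\[
\sum_{j\ge0}H_j(t)^2\rho^j=(1-\rho^2)^{-1/2}\exp\big(\rho t^2/(1+\rho)\big).
\]
For $\rho=1/\kappa$ and $t^2\le\kappa/4$ this is at most $2$. Since $A_{b,j}^2\le\E H_j(\xi_b/\sigma_b)^2$, we get $\sum_{j\ge0}c_j\kappa^{-j}\le2$.
\end{proof}

For the rest of this section, $u$ and $u'$ are independent and uniform on $\{\pm m^{-1/2}\}^m$.

\subsection{Statistical Queries}
We consider algorithms in dimension $d\ge3$ whose number of queries $q\ge1$ and tolerance $\tau$ satisfy
\begin{equation}\label{eq:budget}
200\,\beta^5d^{-3/2}\le\min\{\tau,\delta\},\qquad\text{where }\beta:=\delta^{-1}\log(qd).
\end{equation}
For any fixed $\nu\in(0,1)$, this allows $\tau=d^{-3/2+\nu}$ and $q=\exp(d^{\nu/6})$ once $d$ exceeds a polynomial in $1/\delta$. Note that $\beta\ge\kappa$ and $e^\beta\ge(qd)^{10}$, and that \eqref{eq:budget} forces $d\ge\delta^{-4}$.

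The next lemma shows that each query has a single answer that is valid for almost every $u$. This answer is a small correction of the null expectation. Without the correction, the argument would stop at tolerance $1/d$.

\begin{lemma}\label{lem:query}
Assume \eqref{eq:budget}. For every query $f$ there is a number $p(f)$ such that $|p(f)-\E_{\D_0}f|\le\delta$ and
\[
\P_u\big(|\E_{\D_u}f-p(f)|>\min\{\tau,\delta\}\big)\le3e^{-\beta}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hermite}, $\E_{\D_u}f=\E_{\D_0}f+g_1(u)+g_2(u)$, where
\[
g_1(u):=\ip f{\Lambda_{u,4}+\Lambda_{u,5}},\qquad g_2(u):=\sum_{j\ge6}\ip f{\Lambda_{u,j}}.
\]
Define $p(f):=\E_{\D_0}f+\E_ug_1(u)$ and $s:=30\beta^5m^{-3/2}$. By \eqref{eq:budget}, $2s\le\min\{\tau,\delta\}$. We show that $g_1-\E g_1$ and $g_2$ rarely exceed $s$ in absolute value.

\emph{Degrees four and five.} Expand $\Lambda_{u,4}+\Lambda_{u,5}=\sum_{|I|\le5}\Gamma_I\chi_I(u)$ in the characters $\chi_I(u):=\prod_{i\in I}\sgn(u_i)$, with coefficients $\Gamma_I\in L^2(\D_0)$. We also have
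\[
(u^\top u')^j=\sum_I\pi_j(I)\chi_I(u)\chi_I(u'),
\]
where $\pi_j(I)$ is the fraction of sequences in $[m]^j$ whose set of indices of odd multiplicity is $I$. Comparing coefficients in Lemma~\ref{lem:hermite} shows that the $\Gamma_I$ are orthogonal and that $\norm{\Gamma_I}_2^2=c_4\pi_4(I)+c_5\pi_5(I)$.

A sequence counted by $\pi_j(I)$ consists of $I$ and $(j-|I|)/2$ repeated pairs, in some order. So $\pi_j(I)\le j!\,m^{-(j+|I|)/2}$, and $\pi_j(I)=0$ unless $j-|I|$ is even. For $j\in\{4,5\}$ and $I\ne\emptyset$ this gives $\pi_j(I)\le120m^{-3}$. Since $c_4+c_5\le\kappa^5$ and $\norm f_2\le1$, Bessel's inequality yields
\[
\mathrm{Var}(g_1)=\sum_{I\ne\emptyset}\ip f{\Gamma_I}^2\le120\kappa^5m^{-3}.
\]
As $g_1$ has degree at most five, hypercontractivity \citep[Theorem 9.21]{odonnell} gives $\norm{g_1-\E g_1}_\beta\le\beta^{5/2}\mathrm{Var}(g_1)^{1/2}\le s/e$. By Markov's inequality, $\P(|g_1-\E g_1|>s)\le e^{-\beta}$. Also, $\pi_4(\emptyset)\le3m^{-2}$, so $|\E g_1|\le\norm{\Gamma_\emptyset}_2\le2\kappa^2/m\le\delta$. This proves the claim about $p(f)$.

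\emph{Degrees six and above.} Let $\rho:=\sqrt{8\beta/m}$, so that $(\kappa\rho)^6\le512\beta^9m^{-3}\le s^2/2\le1$. By Lemma~\ref{lem:hermite}, the sum $\sum_{j\ge6}c_j(u^\top u')^j$ is at most $(\kappa\rho)^6$ when $|u^\top u'|\le\rho$, and it is always at most $e^\kappa$. For each fixed $u$, Hoeffding's inequality gives $\P_{u'}(|u^\top u'|>\rho)\le2e^{-4\beta}$.

Suppose that $\mathcal B:=\{u:g_2(u)>s\}$ is nonempty. By the Cauchy--Schwarz inequality,
\[
s^2\le\Big\|\E_{u\in\mathcal B}\sum_{j\ge6}\Lambda_{u,j}\Big\|_2^2=\E_{u,u'\in\mathcal B}\sum_{j\ge6}c_j(u^\top u')^j\le\frac{s^2}2+\frac{2e^{\kappa-4\beta}}{\P(\mathcal B)}.
\]
Hence $\P(\mathcal B)\le4s^{-2}e^{-3\beta}\le d^3e^{-3\beta}\le e^{-\beta}$. The same bound holds for $\{u:g_2(u)<-s\}$.
\end{proof}

\begin{theorem}\label{thm:sq}
Assume \eqref{eq:a} and \eqref{eq:budget}. For every SQ algorithm with $q$ queries of tolerance $\tau$, there are a unit vector $u$ and a valid oracle for $\D_u$ such that, with probability at least $0.99$, the output $h$ satisfies
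\[
\err_{\D_u}(h)\ge\frac\theta4\ge\frac{\delta L}{56a}.
\]
\end{theorem}
\begin{proof}
Let the oracle answer $p(f)$ whenever that answer is valid, and $\E_{\D_u}f$ otherwise. Fix the randomness of the algorithm and run it with the answers $p(f)$. This produces queries $f_1,\dots,f_q$ and a classifier $h$, none of which depends on $u$. Put $f_{q+1}(x,y):=\ind(h(x)\ne y)$.

By Lemma~\ref{lem:query}, all but a $3(q+1)e^{-\beta}\le0.01$ fraction of the vectors $u$ satisfy $|\E_{\D_u}f_i-p(f_i)|\le\min\{\tau,\delta\}$ for every $i\le q+1$. For such $u$, the run on $\D_u$ is the run just described. By \eqref{eq:null},
\[
\err_{\D_u}(h)\ge\err_{\D_0}(h)-2\delta\ge\theta/2-2\delta\ge\theta/4,
\]
where the last step uses $\theta\ge7\delta L\ge8\delta$. Averaging over the randomness of the algorithm gives a single $u$ for which this happens with probability at least $0.99$.
\end{proof}

It remains to choose the width $a$ of the band. In both corollaries we assume $C_m\ge C_0$, and the conclusion holds with probability at least $0.99$ for some valid oracle.

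\begin{corollary}[Soft margins]\label{cor:phi}
For every $\phi$ and every SQ algorithm satisfying \eqref{eq:budget}, there is a distribution in $\mathcal S_\phi(\delta)$ with $\opt=\delta$ on which the algorithm has error at least $\Psi_\phi(\delta)/112$.
\end{corollary}
\begin{proof}
Write $\Psi:=\Psi_\phi(\delta)$ and take $a:=2\delta L/\Psi$. Since $\phi(1/200)\ge1$, we have $200\delta L\le\Psi\le1$, so \eqref{eq:a} holds. The definition of $\Psi$ gives $\phi(a)\ge\Psi-\delta L/a=\Psi/2\ge\theta$. By Lemma~\ref{lem:props}(b), the probability $\P(|\bar v^\top x|\le\gamma)$ vanishes for $\gamma\le a$ and is at most $\theta\le\phi(\gamma)$ for $a<\gamma\le1/6$. For larger $\gamma$ we have $\phi(\gamma)\ge1$. With parts (a) and (c), this shows $\D_u\in\mathcal S_\phi(\delta)$. Now apply Theorem~\ref{thm:sq}.
\end{proof}

\begin{corollary}[Anti-concentration]\label{cor:k}
Let $k\ge1$ and $U\ge3(k+2)$. For every SQ algorithm satisfying \eqref{eq:budget}, there is a distribution in $\mathcal A_k(\delta)$ with $\opt=\delta$ on which the algorithm has error at least $R_k(\delta)/56$.
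\end{corollary}
\begin{proof}
Take $a:=\delta L/R_k(\delta)$. For small $\delta$, condition \eqref{eq:a} holds, $aL\le1$, and $d\ge\delta^{-4}\ge k+2$. Substituting this $a$ gives $\nu_k=R_k(\delta)\ge\theta$. Since $aL\le1$, we have $\nu_j\ge\nu_k$ for $j\le k$. Thus $\D_u\in\mathcal A_k(\delta)$ by Lemma~\ref{lem:props}, and Theorem~\ref{thm:sq} applies.
\end{proof}

\subsection{Low-Degree Tests}
Answering a query of tolerance $d^{-3/2}$ by averaging takes about $d^3$ samples. However, the SQ model can overstate the sample size needed by spectral methods \citep{dudejahsu}. We therefore also give a bound for low-degree polynomials of the sample, which are the usual model for such methods \citep{kwb}.

By \eqref{eq:null}, a learner with error below $\theta/4$ distinguishes $\D_u$ from $\D_0$ using $O(1/\theta)$ further examples. The next result shows that polynomials of degree $d^{o(1)}$ cannot separate these distributions with $d^{2-\Omega(1)}$ samples.

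\begin{proposition}\label{prop:lowdeg}
Let $f$ be a function of $n$ examples that is a polynomial of total degree at most $D$ in their vectors $Z$. Its coefficients may depend arbitrarily on the labels and first coordinates. Suppose that $f$ has mean zero and variance one under $\D_0^n$. If $\eps:=nD^2/(\delta^4m^2)\le1$, then $|\E_u\E_{\D_u^n}f|\le\sqrt{2\eps}$.
\end{proposition}
\begin{proof}
The orthogonal projection of $\E_u\Lambda_u^{\otimes n}$ onto the space of such polynomials is
\[
\Lambda:=\E_u\sum_{j_1+\dots+j_n\le D}\Lambda_{u,j_1}\otimes\dots\otimes\Lambda_{u,j_n}.
\]
So the quantity to be bounded is $|\ip f{\Lambda-1}|\le(\norm\Lambda_2^2-1)^{1/2}$. Put $\rho:=\sqrt{D/m}$, so that $n(\kappa\rho)^4\le\eps\le1$. For $1\le j\le D$, Khintchine's inequality gives $0\le\E(u^\top u')^j\le(j/m)^{j/2}\le\rho^j$. By Lemma~\ref{lem:hermite},
\[
\norm\Lambda_2^2=\sum_{j_1+\dots+j_n\le D}c_{j_1}\cdots c_{j_n}\E(u^\top u')^{j_1+\dots+j_n}\le\Big(\sum_{j\ge0}c_j\rho^j\Big)^n\le\big(1+(\kappa\rho)^4\big)^n\le1+2\eps.\qedhere
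\]
\end{proof}

\begin{remark}[The gap is necessarily polynomial for fixed $\delta$]
The laws on $\R$ that are $C_m$-sub-exponential and have density at most $U$ form a weakly compact set. Under each of them, some polynomial approximates $\sgn$ to within less than $\delta$ in $L^1$. The error of a given polynomial is continuous on this set, so one degree suffices for all of these laws. Polynomial regression \citep{kkms} therefore reaches error $O(\delta)$ on $\mathcal A_1(\delta)$ with time and sample size polynomial in $d$, where the exponent depends on $\delta$. See also \citet{kkm}.
\end{remark}

\section{Gradient Methods Attain the Lower Bounds}\label{sec:upper}
We now match both corollaries. The following routine lemma, proved in Appendix~\ref{app}, lets us treat samples and statistical queries together.

\begin{lemma}\label{lem:estimate}
Let $x$ be isotropic and $C_m$-sub-exponential, let $\mathcal E$ be a given set of examples, and let $\eps,\eta\in(0,1/2)$. The quantities $\P(\mathcal E)$, $\E[yx\ind_{\mathcal E}]$ and $\E[xx^\top\ind_{\mathcal E}]$ can be estimated to within $\eps$ in norm in either of two ways:
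\begin{itemize}
\item from $d\log d\cdot\mathrm{poly}(1/\eps,1/\eta)$ samples, with failure probability $\eta$;
\item from $O(d^2)$ queries of tolerance $\tilde\Omega(\eps/d)$. For the first two quantities, tolerance $\tilde\Omega(\eps/\sqrt d)$ suffices.
\end{itemize}
\end{lemma}

We also use a standard fact about projected gradient descent on a convex $1$-Lipschitz function over a ball of radius $\rho$. If each subgradient is known to within $\eps\le1$, the average of $T$ iterates is optimal to within $O(\rho/\sqrt T+\rho\eps)$.

\subsection{Soft Margins}
The next result is essentially the theorem of \citet{frei} for unbounded distributions, specialized to the hinge loss. We include the argument to make the logarithmic factor explicit.

\begin{proposition}\label{prop:gd}
On $\mathcal S_\phi(\delta)$, averaged online SGD on the hinge loss reaches expected error $O(\Psi_\phi(\delta))$ after $\lceil d/\delta^4\rceil$ samples. Projected gradient descent reaches the same error with $\mathrm{poly}(d,1/\delta)$ queries of tolerance $\tilde\Omega(\delta^2/\sqrt d)$. On $\mathcal A_1(\delta)$, both have error $O(R_1(\delta))$.
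\end{proposition}
\begin{proof}
Let $F(w):=\E(1-yw^\top x)_+\ge\err_\D(w)$. Values $\gamma<\delta$ do not affect $\Psi_\phi(\delta)$, so fix $\gamma\in[\delta,1]$. By Lemma~\ref{lem:tail},
\[
F(\bar v/\gamma)\le\phi(\gamma)+\E\big[(1+|\bar v^\top x|/\gamma)\ind(y\bar v^\top x<0)\big]\le\phi(\gamma)+C\delta L/\gamma.
\]
The stochastic subgradients have second moment at most $d$, and $\norm{\bar v/\gamma}\le1/\delta$. Run SGD from the origin with step size $\delta/d$ for $T\ge d/\delta^4$ steps. The usual regret bound shows that the average iterate has expected risk at most $F(\bar v/\gamma)+d/(2\delta^3T)+\delta/2\le F(\bar v/\gamma)+\delta$.

For the SQ version, note that $F$ is $1$-Lipschitz by isotropy. Take $O(\delta^{-4})$ steps over the ball of radius $1/\delta$, with subgradients accurate to within $\delta^2$. The claim about $\mathcal A_1(\delta)$ follows from Example~\ref{ex:rates}.
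\end{proof}

\subsection{Anti-Concentration in Two or More Dimensions}
Let $2\le k\le d$ and $\D\in\mathcal A_k(\delta)$, with optimal unit vector $\bar v$. All estimates below are made to within $\delta^5$.

First we estimate $\E[yx]$ by a vector $\mu$. Isotropy gives $\norm\mu\le2$. The density bound gives $\E|\bar v^\top x|\ge1/(4U)$, so Lemma~\ref{lem:tail} implies $\mu^\top\bar v\ge1/(4U)-C\delta L\ge1/(5U)$. Put
\[
V:=5U,\qquad \mathcal H:=\{w:\mu^\top w=1\},\qquad v:=\bar v/(\mu^\top\bar v).
\]
Then $v\in\mathcal H$ and $\norm v\le V$, and every point of $\mathcal H$ has norm at least $1/2$.

Let $F(w):=\E(-yw^\top x)_+$ be the perceptron risk, which is convex and $1$-Lipschitz. The algorithm calls $\textsc{Search}(0,V)$ and returns the recorded vector with the smallest estimated error. For a center $o$ and a radius $\rho$, the procedure $\textsc{Search}(o,\rho)$ is as follows.
\begin{enumerate}
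\item If the closed ball $B(o,\rho)$ misses $\mathcal H$, stop. Otherwise use projected gradient descent to find $w$ that minimizes $F$ over $\mathcal H\cap B(o,\rho)$ to within $\delta^4$. Record $w$. If $\rho\le\delta$, stop.
\item Compute a symmetric estimate $\hat\Sigma$ of $\Sigma:=\E[xx^\top\ind(yw^\top x<0)]$. Let $E$ be the span of its $k-1$ bottom eigenvectors.
\item Take a $(\rho/4)$-net of the ball of radius $2\rho$ in $E$, with at most $17^{k-1}$ points. For each point $z$ of the net, call $\textsc{Search}(w+z,\rho/2)$.
\end{enumerate}

The analysis mirrors the shape of the band in Section~\ref{sec:construction}. The set of mistakes of $w$ is very thin in the two directions spanned by $v$ and $w$. If it is also moderately thin in $k-2$ further directions, then it has little mass. If it is not, then $E$ nearly contains $v-w$.

\begin{lemma}\label{lem:progress}
Consider a call with $v\in B(o,\rho)$ in which all estimates are accurate. Then either $\err_\D(w)\le CR_k(\delta)$, or the ball of one of its recursive calls contains $v$.
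\end{lemma}
\begin{proof}
Let $\Delta:=\norm{v-w}\le2\rho\le2V$ and $B_0:=eC_mL$. We may assume $\Delta>0$, and we put $\bar z_1:=(v-w)/\Delta$. The halfspaces $v$ and $w$ disagree only where
\begin{equation}\label{eq:wedge}
|v^\top x|\le\Delta|\bar z_1^\top x|.
\end{equation}
If $\Delta\le2\delta$, this event has probability at most $\delta+\P(|v^\top x|\le2\delta B_0)\le C\delta L$. Then $\err_\D(w)\le CR_k(\delta)$ and we are done. So assume $\Delta>2\delta$. Then $\rho>\delta$, and steps 2 and 3 are carried out.

\emph{The mistakes are thin along $\bar z_1$.} Define
\[
M:=\{yw^\top x<0\},\qquad N:=\{yv^\top x\le0\},\qquad W:=\{yw^\top x<-\delta,\ |\bar z_1^\top x|\le B_0\}\setminus N.
\]
We have $\P(N)\le\delta$. By Lemma~\ref{lem:tail} and the density bound, $\P(M\setminus W)\le C\delta$.

Let $t:=\delta/(2VB_0)\in[\delta^2,1]$, and move from $w$ to the feasible point $w+t(v-w)$. On $W$ the margin stays negative, so the loss falls by exactly $t\Delta|\bar z_1^\top x|$. On $N$ it rises by at most $t\Delta|\bar z_1^\top x|$. Elsewhere it does not rise, since the loss is convex and vanishes at $v$. As $w$ is optimal to within $\delta^4$,
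\begin{equation}\label{eq:l1}
\E[|\bar z_1^\top x|\ind_W]\le\E[|\bar z_1^\top x|\ind_N]+\frac{\delta^4}{t\Delta}\le C\delta L.
\end{equation}
Using $|\bar z_1^\top x|\le B_0$ on $W$, and Lemma~\ref{lem:tail} on $M\setminus W$, we obtain $\bar z_1^\top\Sigma\bar z_1\le C\delta L^2$. Fix $\lambda=C'\delta L^2$, with the constant $C'$ large enough that $\bar z_1^\top\Sigma\bar z_1+2\delta^5\le\lambda/64$.

\emph{Case 1: the $k$-th smallest eigenvalue of $\hat\Sigma$ exceeds $\lambda$.} The matrix $\hat\Sigma+\delta^5I$ is positive semidefinite, and its eigenvalues on $E^\perp$ exceed $\lambda$. Therefore
\[
\lambda\,\mathrm{dist}(\bar z_1,E)^2\le\bar z_1^\top(\hat\Sigma+\delta^5I)\bar z_1\le\lambda/64.
\]
So $v-w$ is within $\Delta/8\le\rho/4$ of its projection onto $E$. That projection has norm at most $2\rho$, so it is within $\rho/4$ of a net point $z$. Hence $v\in B(w+z,\rho/2)$.

\emph{Case 2: the $k$-th smallest eigenvalue of $\hat\Sigma$ is at most $\lambda$.} The point of the line through $v$ and $w$ that is closest to the origin lies in $\mathcal H$. It therefore equals $h\bar z_2$ for some $h\ge1/2$ and some unit vector $\bar z_2\perp\bar z_1$. Write $v=h\bar z_2+h'\bar z_1$, where $|h'|\le V$. Since \eqref{eq:wedge} holds on $W$,
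\begin{equation}\label{eq:z2}
|\bar z_2^\top x|\le2(\Delta+V)|\bar z_1^\top x|\le6V|\bar z_1^\top x|\qquad\text{on }W.
\end{equation}
The span of the $k$ bottom eigenvectors of $\hat\Sigma$ contains orthonormal vectors $\bar z_3,\dots,\bar z_k$ that are orthogonal to $\bar z_1$ and $\bar z_2$. They satisfy
\begin{equation}\label{eq:rest}
\sum_{j=3}^k\E[(\bar z_j^\top x)^2\ind_W]\le\sum_{j=3}^k\bar z_j^\top\Sigma\bar z_j\le2k\lambda.
\end{equation}

Let $\omega:=\P(W)$, which we may assume is positive. Apply Markov's inequality to \eqref{eq:l1} and to \eqref{eq:rest}, discarding mass at most $\omega/4$ from $W$ each time. By \eqref{eq:z2}, the remaining mass of at least $\omega/2$ lies in the box
\[
|\bar z_1^\top x|,\,|\bar z_2^\top x|\le\frac{C\delta L}\omega,\qquad |\bar z_j^\top x|\le C\Big(\frac{\delta L^2}\omega\Big)^{1/2}\quad(3\le j\le k).
\]
The projection of $x$ onto the span of $\bar z_1,\dots,\bar z_k$ has density at most $U$. It follows that
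\[
\omega\le C\Big(\frac{\delta L}\omega\Big)^2\Big(\frac{\delta L^2}\omega\Big)^{(k-2)/2}.
\]
This rearranges to $\omega^{k+4}\le C\delta^{k+2}L^{2k}$, that is, $\omega\le CR_k(\delta)$. Finally, $\err_\D(w)=\P(M)\le\omega+C\delta$.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $k\ge2$. On every $\D\in\mathcal A_k(\delta)$, with probability at least $0.99$, the algorithm returns a halfspace with error $O(R_k(\delta))$. It uses $d\log d\cdot\delta^{-O(k)}$ samples and $\mathrm{poly}(d)\cdot\delta^{-O(k)}$ time. It can instead be run with $d^2\delta^{-O(k)}$ statistical queries of tolerance $\tilde\Omega(\delta^5/d)$.
\end{theorem}
\begin{proof}
The recursion has depth at most $\lceil\log_2(V/\delta)\rceil$ and branching at most $17^{k-1}$, so there are $\delta^{-O(k)}$ calls. In each call the feasible set is a ball in $\mathcal H$, and $-\E[yx\ind(yw^\top x<0)]$ is a subgradient of $F$ at $w$. Thus $\delta^{-9}$ steps of gradient descent suffice. In total we need $\delta^{-O(k)}$ estimates. We obtain each from Lemma~\ref{lem:estimate}, using fresh samples and a union bound in the sample-based version.

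Suppose that all estimates are accurate. The first ball contains $v$, so there is a deepest call whose ball contains $v$. By Lemma~\ref{lem:progress}, that call records a vector with error $O(R_k(\delta))$. The final selection loses at most $2\delta^5$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
For isotropic sub-exponential inputs, the soft margin bound of \citet{frei} is the best error that an SQ algorithm satisfying \eqref{eq:budget} can guarantee, up to a constant. Anti-concentration in $k\ge2$ dimensions improves the exponent from $1/2$ to exactly $(k+2)/(k+4)$. In particular, light tails and two-dimensional anti-concentration give exponent $2/3$ when the density is not also bounded from below.

Our lower bounds are unconditional, but they concern SQ algorithms and low-degree tests, and not all polynomial-time algorithms. They also use inputs of norm about $\sqrt d$, so they do not address the dimension-free results of \citet{frei} for inputs of constant norm. We do not know whether the exponent $1/2$ can be improved in time $\mathrm{poly}(d,1/\opt)$ once $d^2$ or more samples are available.

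\appendix
\section{Remaining Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
The claims about $\P(\mathcal E)$ are immediate. With $n$ samples, the empirical mean of $yx\ind_{\mathcal E}$ has expected squared error at most $d/n$, and Markov's inequality applies.

For the matrix, replace by zero every input with $\norm x^2>K:=Cd/\eps^2$. For a unit vector $\bar w$, this changes the quadratic form by at most
\[
\norm{\bar w^\top x}_4^2\,\P(\norm x^2>K)^{1/2}\le16C_m^2\sqrt{d/K}\le\eps/2.
\]
The truncated summands have norm at most $K$, and their expected square has norm at most $K$. By the matrix Bernstein inequality \citep{tropp}, their average is within $\eps/2$ of its mean except with probability $2d\exp(-\Omega(n\eps^2/K))$.

In the SQ model, clip each coordinate of $x$ to $[-K',K']$, where $K':=C\log(d/\eps)$. Since the tails are sub-exponential, this changes each entry of the vector and of the matrix by at most $\eps/(2d)$. Each clipped entry is the expectation of a function bounded by $K'$ or $K'^2$, so after rescaling it is a single query. Entrywise accuracy $\eps/\sqrt d$ suffices for the vector, and $\eps/d$ for the matrix.
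\end{proof}

\end{document}
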